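# Designing networks of minimum viral conductance: regular graphs and an iterated-logarithm price for short paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which topology best resists a virus depends on the infection rate, and that rate is unknown when a network is built. The viral conductance removes this dependence: it is the area under the curve of the mean-field SIS prevalence against the effective curing rate. We determine how small it can be under a budget on links or on hopcounts.

In this article, we (1) prove that every graph with $N$ nodes and $L$ links has viral conductance at least $L/N$, with equality for a connected graph exactly when it is regular; (2) show that regular graphs remain asymptotically optimal for the exact Markovian epidemic, when the average degree and the observation time grow and the time is subexponential in the degree; and (3) find the asymptotic minimum of the mean-field conductance for every fixed bound on the average hopcount. An average of $2k$ hops costs $(\frac12+o(1))$ times the $k$-fold iterated logarithm of $N$. Bounded conductance requires $2\log^*N-O(1)$ hops, and trees attain this.

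## I. Introduction

A network designer wants few links, short paths and few infections. Trajanovski, Kuipers, Hayel, Altman and Van Mieghem [1] combined these objectives in the Virus Spread-Performance-Cost (VSPC) game. They found that the best design depends on the virus. Among trees, the path is best and the star is worst near the epidemic threshold, while the order is reversed at high infection rates. Their analytical results with hopcounts concern high rates only.

A topology, however, is built before its viruses are known. An established score for this situation is the *viral conductance* $\psi$ of Kooij, Schumm, Scoglio and Youssef [2], which integrates the infected fraction over all effective curing rates. It is defined through a nonlinear system that has no closed-form solution on general graphs. We show that it can nevertheless be optimized over all graphs. Our main contributions are the following.

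- **Links.** In the mean-field model, $\psi\ge L/N$, and the connected graphs attaining this are exactly the regular ones (Theorem 1). Regular graphs are also optimal for every nondecreasing weighting of the curing rates. This holds although they are the *worst* graphs for each single virus that is at least $1+\sqrt2$ times above their threshold (Theorem 2).
- **The exact process.** The lower bound holds for the Markovian epidemic on every graph, up to an explicit error. For average degree $d\to\infty$ and observation times $T\to\infty$ with $\ln T=o(d)$, regular graphs are optimal up to $o(d)$ (Theorem 3).
- **Hopcounts.** In the mean-field model, we find the leading term of the minimum conductance for every fixed budget on the average hopcount (Theorem 4). It is $\frac12\ln N$ for two hops, $\frac12\ln\ln N$ for four, $\frac12\ln\ln\ln N$ for six, and so on. With $2\log^*N+O_\varepsilon(1)$ hops, a tree has conductance at most $1+\varepsilon$, nearly that of the path. This hopcount is optimal up to an additive constant (Theorem 5).

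Section II gives the models. Section III contains the results, their proofs, and the consequences for the formation game. Section IV discusses related work, and Section V concludes.

## II. Models and problem statements

### A. Virus-spread model

Let $G$ be a simple graph with $N\ge2$ nodes, $L\ge 1$ links, degrees $d_i$ and average degree $d=2L/N$. Its adjacency matrix $A$ has largest eigenvalue $\lambda_1\ge d$. We write $s=1/\tau=\delta/\beta$ for the *effective curing rate*.

In the N-intertwined mean-field approximation (NIMFA) [5] of the Susceptible-Infected-Susceptible (SIS) epidemic, the metastable infection probabilities $v(s)\in[0,1]^N$ are the largest solution of

$$v_i=\frac{(Av)_i}{s+(Av)_i},\qquad\text{equivalently}\qquad s\,v_i=(1-v_i)(Av)_i. \tag{1}$$

We use two standard facts.

**(F1)** If $u\in[0,1]^N$ satisfies $su_i\le(1-u_i)(Au)_i$ for all $i$, then $u\le v(s)$. This follows by iterating the monotone map in (1). Hence lowering $s$, or adding nodes or links, does not decrease any $v_i$.

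**(F2)** [6] If $G$ is connected, then $v(s)=0$ for $s\ge\lambda_1$. For $0<s<\lambda_1$, the vector $v(s)$ is the only nonzero solution, and its entries lie in $(0,1)$.

The *prevalence*, the *exposure* of node $i$ and the *viral conductance* are

$$y(s)=\frac1N\sum_i v_i(s),\qquad \psi_i=\int_0^\infty v_i(s)\,ds,\qquad \psi=\frac1N\sum_i\psi_i .$$

A regular graph has $y(s)=(1-s/d)_+$ and $\psi=d/2$. In the complete bipartite graph $K_{p,q}$, each of the $p$ nodes of degree $q$ has

$$v_i(s)=\frac{pq-s^2}{p(q+s)},\qquad 0<s<\sqrt{pq}, \tag{2}$$

as substitution in (1) shows.

In the *exact* SIS process, an infected node is cured at rate $1$ and infects each healthy neighbor at rate $1/s$. Start with all nodes infected. Let $p_i(s,T)$ be the probability that $i$ is infected at time $T$, and let $y_T(s)=\frac1N\sum_ip_i(s,T)$. By self-duality [7], $p_i(s,T)$ is also the probability that the epidemic started from $i$ alone is alive at time $T$.

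### B. Design problem and game-formation model

Let $H$ be the average of the hopcounts $h(i,j)$ over ordered pairs of distinct nodes. The design problem is to minimize $\psi$, given $L$ or given a bound on $H$.

In the VSPC game [1], player $i$ buys $k_i$ links, which everyone may use. For an unknown virus, we replace the infection probability in the player's cost by the exposure:

$$J_i=\alpha k_i+\gamma\sum_jh(i,j)+\psi_i,\qquad J=\sum_iJ_i=\alpha L+\gamma N(N-1)H+N\psi. \tag{3}$$

Since $\lambda_1<N$, the exposure is $N$ times the infection probability when $s$ is uniform on $(0,N)$. The Price of Anarchy (PoA) is the largest $J$ of a pure Nash Equilibrium divided by $\min J$.

We write $\ln^{(k)}$ for the $k$-fold iterated logarithm, with $\ln^{(0)}x=x$. The least $k\ge0$ with $\ln^{(k)}x\le1$ is denoted by $\log^*x$.

## III. Optimal topologies for an unknown virus

### A. Minimum conductance for a given number of links

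We compare nodes at equal *infection levels*, rather than at equal curing rates. Each link then cuts a square into two parts, one for each of its ends, and the cheapest cut is the diagonal.

**Theorem 1.** *For every graph and every $0\le s_0<d$,*

$$\int_{s_0}^\infty y(s)\,ds\ \ge\ \frac{(d-s_0)^2}{2d}. \tag{4}$$

*For a connected graph, equality holds if and only if the graph is regular. In particular, $\psi\ge d/2=L/N$.*

*Proof.* First let $G$ be connected. By (F1), (F2) and (1), each $v_i$ is strictly decreasing on $(0,\lambda_1)$. One-sided limits of $v(s)$ solve (1), and they are nonzero below $\lambda_1$. Hence (F2) gives continuity on $(0,\lambda_1]$. For $s<1$, the constant vector $1-s$ satisfies (F1), so $v_i(s)\to1$ as $s\to0$. Thus $v_i$ has a continuous decreasing inverse $\sigma_i:(0,1)\to(0,\lambda_1)$.

Put $\kappa(x)=(1-x)/x$, which is strictly decreasing. Equation (1) at $s=\sigma_i(x)$ reads

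$$\sigma_i(x)=\kappa(x)\sum_{j\sim i}v_j(\sigma_i(x))=\sum_{j\sim i}\int_0^1\kappa(x)\,\mathbf 1\{\sigma_j(z)>\sigma_i(x)\}\,dz .$$

Fix $t\in(0,1]$. Integrate over $x\in(0,t)$, keep only $z\in(0,t)$, and combine the two ends of each link:

$$\sum_i\int_0^t\sigma_i\ \ge\sum_{\text{links }ij}\int_0^t\!\!\int_0^t\Big[\kappa(x)\mathbf 1\{\sigma_j(z)>\sigma_i(x)\}+\kappa(z)\mathbf 1\{\sigma_i(x)>\sigma_j(z)\}\Big]dz\,dx .$$

For each $x$, at most one $z$ gives a tie. So almost everywhere exactly one indicator equals $1$, and the bracket is at least $\kappa(\max\{x,z\})$. Therefore

$$\sum_i\int_0^t\sigma_i\ \ge\ L\int_0^t2x\,\kappa(x)\,dx=L(2t-t^2). \tag{5}$$

Computing the area under $v_i$ by horizontal slices gives

$$\int_{s_0}^\infty v_i\,ds=\int_0^1(\sigma_i-s_0)_+\,dx\ \ge\int_0^t(\sigma_i-s_0)\,dx .$$

Hence

$$\sum_i\int_{s_0}^\infty v_i\,ds\ \ge\ L(2t-t^2)-Ns_0t. \tag{6}$$

Both sides of (6) are additive over components, and (6) is trivial for an isolated node. So it holds for every graph. Taking $t=1-s_0/d$ gives (4).

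Regular graphs attain (4). Conversely, suppose a connected graph attains it. Then for each link $ij$ the bracket equals $\kappa(\max\{x,z\})$ almost everywhere. So $\sigma_j(z)>\sigma_i(x)$ for almost all $0<z<x<t$. By continuity $\sigma_j\ge\sigma_i$ on $(0,t)$, and by symmetry the two are equal. Thus, for some $s$, all $v_i(s)$ have the same value $x\in(0,1)$. Then (1) gives $d_i=s/(1-x)$ for all $i$. ∎

**Corollary 1.** *For every graph and every nondecreasing weight $w\ge0$,*

$$\int_0^\infty w(s)\,y(s)\,ds\ \ge\ \int_0^dw(s)\,(1-s/d)\,ds,$$

*with equality for regular graphs.*

*Proof.* Write $w(s)=\int_0^\infty\mathbf 1\{w(s)>c\}\,dc$. Each nonempty set $\{w>c\}$ is a half-line. Apply (4) to those that start below $d$. The others contribute nothing to the right-hand side. ∎

Every connected graph thus has $\psi\ge1-1/N$. The path is a subgraph of a cycle, so it has $\psi\le1$ and is within $1/N$ of the optimum.

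Theorem 1 cannot be proved one virus at a time. The next result shows that the reversal observed in [1] for trees is a general phenomenon.

**Theorem 2.** *If $0<s\le(\sqrt2-1)d$, then every graph satisfies $y(s)\le1-s/d$. The constant $\sqrt2-1$ cannot be increased.*

*Proof.* Put $\mu=1-2s/d$, so that $(\sqrt2-1)^2\le\mu<1$. Multiply the second form of (1) by $1-\mu/v_i$, and sum over the components in which $v>0$. Over these components,

$$s\sum_i(v_i-\mu)=\sum_{\text{links }ij}B(v_i,v_j),\qquad B(x,z)=(1+\mu)(x+z)-2xz-\mu\Big(\frac xz+\frac zx\Big).$$

For fixed $c=1/x+1/z$, we have $B=2\mu+xz\,[(1+\mu)c-2-\mu c^2]$, which is affine in $xz$. On this curve in $(0,1]^2$, the product $xz$ is extremal when $x=z$ or when $\max\{x,z\}=1$. In these cases,

$$B(x,x)=2(1-x)(x-\mu)\le\tfrac12(1-\mu)^2,$$

$$B(x,1)=1+\mu-x-\mu/x\le(1-\sqrt\mu)^2\le\tfrac12(1-\mu)^2 .$$

The last step uses $(1+\sqrt\mu)^2\ge2$. Nodes with $v_i=0$ have $v_i-\mu<0$. Hence $y\le\mu+d(1-\mu)^2/(4s)=1-s/d$.

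For sharpness, take $K_{p,q}$ with $p\ne q$, where $d=2pq/(p+q)$. For $0<s<d$, formula (2) shows that $y-(1-s/d)$ has the sign of $s^2+(p+q)s-pq$. Let $q=p+1\to\infty$ with $s/d\in(\sqrt2-1,1)$ fixed. Then this sign is eventually positive. ∎

### B. The exact Markovian epidemic

Mean-field lower bounds do not automatically pass to the exact process, in which infections can die out by chance. We need a certificate of survival that is valid on every graph.

Fix an integer $m\ge3$, and put $g_a=(a+1)/(m-a)$ for $1\le a<m$. Call a vector $u\in\{0,\frac1m,\dots,\frac{m-1}m\}^N$ *$s$-stable* if $(Au)_i\ge s\,g_a$ whenever $u_i=a/m>0$.

**Lemma 1.** *If $u$ is $s$-stable, then $p_i(s,T)\ge u_i-4mT\,e^{-s/(2m^2)}$ for every node $i$.*

*Proof.* Assume $u_i>0$, and let $M=\lfloor s/m\rfloor+1$. Start the epidemic from $i$. Suppress infections outside the support of $u$, and also all infections attempted while $M$ nodes are infected. Under the usual graphical coupling, the resulting infected set $X_t$ is contained in the true one.

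Let $Q$ be the generator of $X_t$, and let $f(X)=\prod_{j\in X}(1-u_j)$. If $|X|<M$, then

$$Qf(X)=f(X)\sum_{j\in X}\Big[\frac{u_j}{1-u_j}-\frac1s\sum_{l\sim j,\ l\notin X}u_l\Big].$$

By stability, the inner sum is at least

$$(Au)_j-|X|\ \ge\ \frac{su_j}{1-u_j}+\frac sm-|X|\ \ge\ \frac{su_j}{1-u_j}.$$

So $Qf(X)\le0$. If $|X|=M$, only curing occurs, and

$$Qf(X)\le M(1-1/m)^{M-1}\le2(1+s/m)\,e^{-s/m^2}\le4m\,e^{-s/(2m^2)} .$$

Dynkin's formula now gives

$$\Pr[X_T=\emptyset]\le E f(X_T)\le1-u_i+4mTe^{-s/(2m^2)}.$$

Self-duality completes the proof. ∎

Define $\Psi_T(s_0)=\int_{s_0}^{\lambda_1}y_T(s)\,ds$. This is the range on which the mean-field prevalence is positive. A cutoff is needed because $y_T(s)\ge e^{-T}$ for all $s$.

**Theorem 3.** *For every graph, every $T\ge1$, every $0\le s_0<d$ and every integer $m\ge3$,*

$$\Psi_T(s_0)\ \ge\ \frac{(d-s_0)^2}{2d}-\frac{3d\ln m}{m}-2m^2\ln(11mT). \tag{7}$$

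*Every regular graph satisfies $\Psi_T(s_0)\le\frac{(d-s_0)^2}{2d}+\frac dT$.*

*Consequently, if $d\to\infty$, $T\to\infty$ and $\ln T=o(d)$, then regular graphs minimize $\Psi_T(s_0)$ up to $o(d)$ among all graphs of the same average degree. The error is uniform in $N$ and $s_0$.*

*Proof.* Choose $b\in\{0,\dots,m-1\}$ such that $t=b/m$ is within $1/m$ of $1-s_0/d$. Give each node $i$ the tokens $(i,1),\dots,(i,b)$, and let $u_i$ be its current number of tokens divided by $m$.

Remove the tokens one at a time. At each step, among the top tokens $(i,a)$ of the nodes that still have tokens, remove one that minimizes $(Au)_i/g_a$. Record this minimum as $\rho(i,a)$.

Just before $(i,a)$ is removed, $u_i=a/m$ and $u$ is $s$-stable for all $0<s\le\rho(i,a)$. Stability implies $Au\ge su$, so $\rho(i,a)\le\lambda_1$. Applying Lemma 1 with the largest $a$ for which $\rho(i,a)\ge s$, if there is one, gives

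$$p_i(s,T)\ge\frac1m\#\{a:\rho(i,a)\ge s\}-\min\{1,\,4mTe^{-s/(2m^2)}\}.$$

The minimum has integral $2m^2(1+\ln(4mT))$ over $s>0$. Hence

$$\Psi_T(s_0)\ge\frac1{Nm}\sum_{i,a}\rho(i,a)-s_0t-2m^2\ln(11mT). \tag{8}$$

Now $m(Au)_i$ counts the tokens remaining on the neighbors of $i$. Consider a link $ij$ and a pair of tokens $(i,a)$, $(j,a')$. The pair contributes to the $\rho$-value of whichever token is removed first. Since $g_a$ increases with $a$, it contributes at least $1/(m\,g_{\max\{a,a'\}})$. Therefore

$$\frac1{Nm}\sum_{i,a}\rho(i,a)\ \ge\ \frac d{2m^2}\sum_{a=1}^b\frac{(2a-1)(m-a)}{a+1}\ \ge\ \frac d2\Big(2t-t^2-\frac{1+3\ln m}m\Big),$$

where we used $\frac{2a-1}{a+1}=2-\frac3{a+1}$. By the choice of $t$,

$$\frac d2(2t-t^2)-s_0t\ \ge\ \frac{(d-s_0)^2}{2d}-\frac d{2m^2}.$$

Substituting both bounds in (8) proves (7).

Next let $G$ be regular and $s\le d$. The epidemic from one node is dominated by a branching process with birth rate $d/s$ and death rate $1$. The survival probability $z$ of that process satisfies $z'=(d/s)z(1-z)-z$ and $z(0)=1$. The positive difference $\xi=z-(1-s/d)$ obeys $\xi'=-(d/s)z\xi\le-\xi^2$, so $\xi(T)\le1/T$. Integrating over $s\in(s_0,d)$ gives the upper bound.

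For the last claim, let $m\to\infty$ so slowly that $m^2\ln(11mT)=o(d)$. ∎

### C. Minimum conductance for a given average hopcount

We return to NIMFA. Short paths in a sparse graph require hubs, and the next lemma gives the price of being adjacent to one. For a set $S$ of nodes, let $S^+$ consist of $S$ and all neighbors of its nodes.

**Lemma 2.** *Let $G$ be connected.*

*(a) If $i$ has a neighbor of degree at least $D\ge1$, then $\psi_i\ge\frac12(\ln D-1)$.*

*(b) If $|S|\le N/x$, then $|S^+|\le(2+o(1))\,\psi N/\ln x$ as $x\to\infty$, uniformly in $G$ and $S$. In particular, $|S^+|\le3\psi N/\ln x$ whenever $x$ is at least an absolute constant $x_*$.*

*Proof.* (a) We may take $D$ to be the neighbor's degree. By (F1) and (2),

$$\psi_i\ge\int_0^{\sqrt D}\frac{D-s^2}{D(1+s)}\,ds\ge\ln(1+\sqrt D)-\frac12 .$$

(b) Put $D=x/\ln^2x$. The set $S$, together with the neighbors of its nodes of degree below $D$, has at most $(1+D)N/x\le2N/\ln^2x$ nodes. By (a), at most $2N\psi/(\ln D-1)$ other nodes lie in $S^+$. The first count is negligible, since $\psi\ge\frac12$ by Theorem 1. ∎

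**Lemma 3.** *Let $G$ be connected and $k\ge1$. Let $S_0$ be the set of nodes of degree greater than $\Delta=N^{1/(4k+4)}$. Put $S_{j+1}=S_j^+$ and $\phi_j=|S_j|/N$. Then $\phi_0\le2\psi/\Delta$ and*

$$H\ \ge\ 2k+2-2\sum_{j=0}^k\phi_j-O(k^2/\sqrt N). \tag{9}$$

*Proof.* By Theorem 1, $|S_0|\le2L/\Delta\le2N\psi/\Delta$.

Let $r_i$ be the distance from $i$ to $S_0$, which is infinite if $S_0$ is empty. From any node, at most $(2k+1)\Delta^{2k+1}\le(2k+1)\sqrt N$ paths of length between $1$ and $2k+1$ avoid $S_0$. So all but $(2k+1)N^{3/2}$ ordered pairs satisfy

$$h(i,j)\ge\min\{2k+2,\ r_i+r_j\}\ge\min\{r_i,k+1\}+\min\{r_j,k+1\}.$$

The average of $\min\{r_i,k+1\}$ over all nodes is $\sum_{j=0}^k(1-\phi_j)$. This gives (9). ∎

The matching designs are trees whose degrees grow exponentially from each layer to the next. We first bound exposures in a general rooted tree.

**Lemma 4.** *In a rooted tree, give each node $i$ a number $B_i\ge1$ that is at least its number of children. Suppose $B_i\le B_p$ whenever $p$ is the parent of $i$. Then the root has exposure at most $2\sqrt{B_{\rm root}}$. Every other node has*

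$$\psi_i\le2\sqrt{B_i}+\ln B_p+2,$$

*and $\psi_i\le\frac12\ln B_p+4$ if it has no children.*

*Proof.* We claim that $v_i\le2v_p/s$ for $s\ge2\sqrt{B_i}$, where $v_p=0$ if $i$ is the root. Indeed, by induction from the leaves and (1),

$$sv_i\le v_p+(2B_i/s)\,v_i\le v_p+sv_i/2 .$$

This settles the root. For any other node, it gives $v_i\le2/s$ for $s\ge2\sqrt{B_i}$, and $v_i\le4/s^2$ for $s\ge2\sqrt{B_p}$. Integrating these bounds, with $v_i\le1$ elsewhere, gives the first inequality. For a childless node, use $v_i\le1/(1+s)$ on $(0,2\sqrt{B_p})$ instead. ∎

Let $1\le n\le N$, and let $k\ge1$ satisfy $\ln^{(k-1)}N\ge2$, so that $k\le\log^*N$. Put $b_0=1$ and $b_j=\lceil\ln^{(k-j)}N\rceil$ for $1\le j\le k$. The *tower* $\mathcal T(n,N,k)$ is built from the bottom up:

1. Start with $n_0=n$ nodes at height $0$.
2. For $j=1,\dots,k$, split the nodes of height $j-1$ into $n_j=\lceil n_{j-1}/b_j\rceil$ groups of size at most $b_j$. Give each group a new parent at height $j$.

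Since $b_k=N$, there is a single root.

Apply Lemma 4 with $B_i=b_j+1$ at height $j$. A bottom node has exposure at most $\frac12\ln^{(k)}N+5$, and the root has exposure $O(\sqrt N)$. At a height $1\le j<k$ we have $\ln(b_{j+1}+1)\le b_j+1$, so that layer has total exposure $O(n_jb_j)=O(n_{j-1}+b_j)$. Since $n_j\le n/2^j+1$, summing over the layers gives

$$\sum_i\psi_i\le\frac n2\ln^{(k)}N+O(N), \tag{10}$$

with an absolute implied constant. By (F1), *pruning*, meaning the repeated deletion of childless nodes, does not increase this sum.

Let $\psi_{\min}(N,h_0)$ be the minimum of $\psi$ over connected graphs with $N$ nodes and $H\le h_0$.

**Theorem 4.** *Fix $h_0\ge1$ and let $N\to\infty$.*

*1) If $h_0<2$, then $\psi_{\min}(N,h_0)=(2-h_0)N/2+O(1)$.*

*2) If $h_0\ge2$ and $k=\lfloor h_0/2\rfloor$, then*

$$\psi_{\min}(N,h_0)=\Big(\frac{2k+2-h_0}4+o(1)\Big)\ln^{(k)}N .$$

*These values are attained by regular graphs in 1) and by trees in 2).*

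*Proof.* 1) Every graph has $H\ge2-d/(N-1)$, with equality if its diameter is at most two. Theorem 1 then gives the lower bound.

For the upper bound, let $r=\lceil\sqrt N\rceil$. The circulant graph on $\mathbb Z_N$ with jumps $1,\dots,r$ and $2r,3r,\dots,r^2$ has diameter at most two and degree $O(\sqrt N)$. Add jumps until the degree first reaches $(2-h_0)(N-1)$. Each jump raises the degree by at most $2$, and the graph stays regular.

2) *Upper bound.* Let $q=k+1-h_0/2\in(0,1]$ and $n=\lceil qN\rceil$. Identify the roots of $\mathcal T(n,N,k)$ and $\mathcal T(N-n,N,k+1)$, omitting the second tower if $n=N$. The common root has at most $N$ children. So the numbers $B_i$ remain valid, and (10) applies to both parts.

Prune the first part to $n$ nodes including the root, and the second to $N-n$ nodes excluding it. The average hopcount is at most twice the average depth, so $H\le2(k+1-q)=h_0$. Moreover,

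$$\psi\le\tfrac q2\ln^{(k)}N+\tfrac12\ln^{(k+1)}N+O(1).$$

*Lower bound for $k\ge2$.* We may assume $\frac12\le\psi\le\ln^{(k)}N$. In the notation of Lemma 3, put $x_0=\Delta/(2\psi)$ and $x_{j+1}=(\ln x_j)/(3\psi)$. Then $\ln x_0=\Theta(\ln N)$. Since $|\ln\psi|=O(\ln^{(k+1)}N)$, induction gives

$$\ln x_j=(1+o(1))\ln^{(j+1)}N\qquad(1\le j\le k-1).$$

Lemma 2(b) therefore gives $\phi_j\le1/x_j=o(1)$ for all $j<k$. One more application gives $\phi_k\le(2+o(1))\psi/\ln^{(k)}N$. By (9),

$$h_0\ge2k+2-(4+o(1))\frac{\psi}{\ln^{(k)}N}-o(1),$$

which is the required bound.

*Lower bound for $k=1$.* We may assume $\psi\le\ln N$. By Theorem 1, only $o(N)$ nodes have degree above $\ln^2N$. Fix $\varepsilon\in(0,1)$. From any other node $i$, at most $3N^{1-\varepsilon}\ln^2N$ nodes $j$ are reached in one of the following ways:

- by a link;
- by a path $i,a,j$ with $d_a\le N^{1-\varepsilon}$;
- by a path $i,a,b,j$ with $d_ad_b\le N^{1-\varepsilon}$.

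Discard these pairs and the pairs with $d_i>\ln^2N$, which are $o(N^2)$ in total. For a remaining pair, Lemma 2(a) shows that $\psi_i+\psi_j+1$ is at least $(1-\varepsilon)\ln N$ if $h(i,j)=2$, and at least half of that if $h(i,j)=3$. So every remaining pair satisfies

$$4-h(i,j)\le\frac{2(\psi_i+\psi_j+1)}{(1-\varepsilon)\ln N}.$$

Averaging gives $4-h_0\le(4\psi+2)/((1-\varepsilon)\ln N)+o(1)$. Now let $\varepsilon\to0$. ∎

No fixed hopcount is compatible with bounded conductance. We next find how fast the hopcount must grow.

**Theorem 5.** *There is an absolute constant $C$ such that every connected graph satisfies*

$$H\ \ge\ 2(\log^*N-\log^*\psi)-C .$$

*Conversely, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every $N\ge2$, some tree on $N$ nodes has $\psi\le1+\varepsilon$ and diameter at most $2\log^*N+C_\varepsilon$.*

*Proof.* Put $t_j=\ln^{(j+1)}N$ and $K=\max\{(9\psi)^{3/2},K_0\}$, where $K_0\ge x_*^3$ is a large absolute constant. Then $\log^*K\le\log^*\psi+O(1)$. If $t_1<K$, the lower bound is trivial for large $C$.

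Otherwise, let $k\ge1$ be the largest index with $t_k\ge K$. Then

$$\log^*N-\log^*K-2\le k\le\log^*N .$$

Also, $N$ is large and $\psi\le\ln\ln N$. Hence Lemma 3 gives $\phi_0\le t_0^{-1/3}$. If $j<k$ and $\phi_j\le t_j^{-1/3}$, then Lemma 2(b) gives

$$\phi_{j+1}\le9\psi/t_{j+1}\le t_{j+1}^{-1/3}.$$

Since $t_j\ge2t_{j+1}$ and $t_k\ge1$, it follows that $\sum_{j\le k}\phi_j=O(1)$. Now (9) yields $H\ge2k-O(1)$.

For the converse, fix a large integer $\ell$. If $N<\ell^2$, take the path. Otherwise let $n=\lceil N/\ell\rceil$, and take $\mathcal T(n,n,k)$ with the largest admissible $k$, so that $b_1\le8$. Hang a path of $\ell$ new nodes from each bottom node.

The numbers $B_i$ remain valid if we set $B_i=1$ on the new paths. By Lemma 4, each bottom node has exposure $O(1)$. As in (10), the tower nodes have total exposure $O(n)$.

Let $z(s)$ be the average infection probability on the path hanging from a bottom node $p$. Sum $sv_i/(1-v_i)=(Av)_i$ over this path and apply Jensen's inequality:

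$$\frac{sz}{1-z}\le2z+\frac{v_p}\ell .$$

For $s\ge4$, this gives $z\le v_p/(2\ell)$, so $\int_4^\infty z\,ds=O(1/\ell)$. For any $s$, the inequality $z(s)>x>0$ forces $s\le2(1-x)+1/(\ell x)$. Hence

$$\int_0^4z\,ds\le\int_0^1\Big(2(1-x)+\min\Big\{4,\frac1{\ell x}\Big\}\Big)dx=1+\frac{1+\ln(4\ell)}\ell .$$

The whole tree thus has total exposure at most $n(\ell+O(\ln\ell))$. Prune it to $N$ nodes. Since $n\ell\le(1+1/\ell)N$, we obtain $\psi\le1+O((\ln\ell)/\ell)$, which is at most $1+\varepsilon$ for large $\ell$. The diameter is at most $2(k+\ell)\le2\log^*N+2\ell$. ∎

### D. Optimal social cost and the PoA

As in [1], the regime $\gamma\to0$ means that hopcounts only enforce connectivity.

**Corollary 2.** *In the game (3), with $\alpha>0$ fixed:*

*1) If $\alpha+1\le2\gamma$, then the complete graph has optimal social cost.*

*2) If $\gamma=c/N$ with $c>0$ fixed and $N\to\infty$, then*

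$$\min J=N\,(2c\log^*N+O(1)),\qquad \mathrm{PoA}\ge(1-o(1))\frac{\ln N}{4c\log^*N}.$$

*3) In the regime $\gamma\to0$, as $N\to\infty$,*

$$\min J=(\alpha+1)N+O(1),\qquad \mathrm{PoA}=(1+o(1))\frac{\ln N}{2(\alpha+1)}.$$

*Proof.* 1) By Theorem 1, $J\ge2\gamma N(N-1)+(\alpha+1-2\gamma)L$. The complete graph minimizes this bound and attains it.

For the other two cases, note that the star bought by its center is a Nash Equilibrium when $\gamma\le\alpha$. The center cannot drop a link without disconnecting the graph. A leaf pays $\alpha$ per new link, saves at most $\gamma$ per link, and by (F1) does not reduce its exposure. By Lemma 2(a), this star has $J\ge(\frac12-o(1))N\ln N$.

2) The function $\psi-2c\log^*\psi$ is bounded below. So the two halves of Theorem 5 give the optimum, and the star gives the bound on the PoA.

3) Theorem 1 and the path give the optimum. Every Nash Equilibrium is a tree, since the owner of a link on a cycle gains by dropping it. Summing (1) over all nodes gives

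$$s\sum_iv_i=\sum_{\text{links }ij}(v_i+v_j-2v_iv_j)\le L .$$

A tree therefore has $y(s)\le\min\{1,1/s\}$. Since also $\lambda_1\le\sqrt{2L}$, it has $\psi\le\frac12\ln N+O(1)$. The star matches this bound. ∎

## IV. Related work

The viral conductance was introduced by Kooij et al. [2], who computed it for regular and complete bipartite graphs. Youssef, Kooij and Scoglio [3] and Van Mieghem [4] studied it further through bounds, approximations and numerical comparisons. To our recollection, the optimality of regular graphs (the case $s_0=0$ of Theorem 1) was conjectured in that line of work. We know of no earlier proof, and of no earlier form of Theorems 4 and 5.

Earlier extremal results mostly concern the epidemic threshold. The Collatz–Sinogowitz bound $\lambda_1\ge d$ [9] says that regular graphs have the best threshold, and Theorem 1 is a nonlinear strengthening of it. Van Dam and Kooij [10] studied the minimum spectral radius for a given diameter, which is the threshold analogue of Section III-C. The two criteria differ sharply. A single large hub ruins the threshold, whereas towers contain large hubs and keep the conductance small.

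Pan et al. [11] maximized the prevalence at a fixed infection rate over degree distributions, in the annealed mean-field model. Theorem 2 treats arbitrary graphs in NIMFA. Regular graphs are also extremal in a recent bound on the decay of NIMFA at and below the threshold [12].

The token removal in Theorem 3 is a weighted form of the smallest-last ordering of Matula and Beck [8]. The product function in Lemma 1 is the familiar extinction function of a multitype branching process. The game (3) adapts that of [1], which extends the game of Fabrikant et al. [13]. The star equilibrium and the tree argument in Corollary 2 follow [1].

## V. Conclusion

Measured by the mean-field viral conductance, the balance between links, hopcounts and infections has a sharp description. Regular graphs are optimal for their number of links, and for large degrees this persists asymptotically in the exact process. From two hops onward, every two additional hops replace the minimum conductance by roughly its logarithm. With about $2\log^*N$ hops, a tree has both the fewest possible links and nearly the smallest possible conductance. Selfish players can nevertheless settle on a star, whose conductance grows like $\frac12\ln N$.

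Several questions are not settled here: the exact minimizer when $N$ and $L$ admit no regular graph, the hopcount trade-off for the exact process, and whether some Nash Equilibrium comes close to the optimum in Corollary 2, case 2).

## References

[1] S. Trajanovski, F. A. Kuipers, Y. Hayel, E. Altman, and P. Van Mieghem, "Designing virus-resistant, high-performance networks: a game-formation approach," arXiv:1708.05908, 2017.

[2] R. E. Kooij, P. Schumm, C. Scoglio, and M. Youssef, "A new metric for robustness with respect to virus spread," in *IFIP Networking*, LNCS 5550, 2009, pp. 562–572.

[3] M. Youssef, R. E. Kooij, and C. Scoglio, "Viral conductance: Quantifying the robustness of networks with respect to spread of epidemics," *Journal of Computational Science*, vol. 2, 2011.

[4] P. Van Mieghem, "The viral conductance of a network," *Computer Communications*, vol. 35, 2012.

[5] P. Van Mieghem, J. Omić, and R. Kooij, "Virus spread in networks," *IEEE/ACM Trans. Netw.*, vol. 17, no. 1, pp. 1–14, 2009.

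[6] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

[7] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[8] D. W. Matula and L. L. Beck, "Smallest-last ordering and clustering and graph coloring algorithms," *J. ACM*, vol. 30, pp. 417–427, 1983.

[9] L. Collatz and U. Sinogowitz, "Spektren endlicher Grafen," *Abh. Math. Sem. Univ. Hamburg*, vol. 21, pp. 63–77, 1957.

[10] E. R. van Dam and R. E. Kooij, "The minimal spectral radius of graphs with a given diameter," *Linear Algebra Appl.*, vol. 423, pp. 408–419, 2007.

[11] L. Pan, W. Wang, L. Tian, and Y.-C. Lai, "Optimal networks for dynamical spreading," arXiv:2101.01916, 2021.

[12] "The NIMFA conjecture - a proof for humans," arXiv:2612.34343, 2026.

[13] A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, "On a network creation game," in *PODC*, 2003, pp. 347–351.
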